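# Optimal Stability Bounds for Online Collective Inference in Templated Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the predictions of a log-concave templated graphical model can move when its evidence and structure are updated. For an $\alpha$-strongly convex, $\beta$-smooth objective, Dickens et al. (2021) bound the movement of the MAP state by $2(\beta/\alpha)\delta+2\gamma/\alpha$, where $\delta$ and $\gamma$ measure the changes in evidence and structure. We show that, under the same hypotheses, the exact worst case is
$$\sqrt{\beta/\alpha-1}\;\delta+\gamma/\alpha .$$
For models on the unit cube we extend this bound from the mode to the entire conditional distribution, where it holds with probability one for coupled samples. We then show that the distribution needs neither smoothness nor strong convexity. It obeys a bound linear in the update, with constants that depend only on the total weight incident to a variable and not on the size of the model. No such bound holds for MAP states.

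## 1. Introduction

A relational model in deployment is revised many times. Ratings arrive, similarity scores are recomputed, and rules are added or retired. Because predictions are made jointly, each revision can affect every one of them. A stability bound limits this effect and so tells us how much of the previous inference can be reused.

The closest work to ours is that of Dickens et al. (2021). Their main result, Theorem 2, states that the maximum a posteriori (MAP) states before and after an update satisfy
$$\|\mathbf y_1^*-\mathbf y_2^*\|\le 2\frac{\beta}{\alpha}\,\delta+\frac{2}{\alpha}\,\gamma. \tag{1}$$
Standard sensitivity analysis removes the factors of two but remains linear in the condition number $\beta/\alpha$ (Mairal, 2013; Subotić et al., 2020). The bound has two further limitations. It describes only the mode of the distribution, and it does not apply to linear hinge potentials or to models without strong convexity.

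This paper makes five contributions: 1) we replace (1) by the exact worst-case bound, which has square-root dependence on the condition number, 2) we show that smoothness is needed only along the evidence update, and characterize the MAP maps of regularized models that are smooth in the evidence, 3) we extend the optimal bound to coupled samples, 4) we prove a dimension-free bound for coupled samples without smoothness or regularization, and 5) for probabilistic soft logic we recover the square-root rate in this nonsmooth setting and give lower bounds.

## 2. Online Collective Inference

### 2.1. Templated Graphical Models

Grounding a templated graphical model (TGM) produces an objective and a conditional density,
$$H(\mathbf y,\mathbf x)=\sum_e\psi_e(\mathbf y,\mathbf x),\qquad P(\mathbf y\mid\mathbf x)\propto e^{-H(\mathbf y,\mathbf x)}.$$
The evidence is $\mathbf x\in\mathbb R^d$, and the unobserved vector $\mathbf y$ ranges over a closed convex set $\mathcal Y\subseteq\mathbb R^n$. We call the $\psi_e$ potentials and absorb rule weights into them. Unmarked norms are Euclidean.

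**Assumption 1.** *Every potential is a continuous convex function of $(\mathbf y,\mathbf x)$.*

This is the form of potential used in Section 4 of Dickens et al., and we assume it throughout.

### 2.2. Model Updates

An update replaces $(H_1,\mathbf x_1)$ by $(H_2,\mathbf x_2)$. As in Dickens et al., the old objects are first rewritten over the new variables. For example, a variable that becomes observed enters $\mathbf x_1$ with its old MAP value. Our $\mathbf x_1$ and $\mathbf y_1^*$ are their $\tilde{\mathbf x}_1$ and $\tilde{\mathbf y}_1^*$. Like their proof, ours uses only that $\mathbf y_i^*$ minimizes $H_i(\cdot,\mathbf x_i)$ over $\mathcal Y$.

**Definition 1 (Update Size).** *Let $H_\Delta=H_2-H_1$ be the objective of the delta model. Set*
$$\delta=\|\mathbf x_2-\mathbf x_1\|,\qquad \gamma=\|\nabla_{\mathbf y}H_\Delta(\mathbf y_1^*,\mathbf x_1)\|,$$
*and let $\bar\gamma$ be the Lipschitz constant of $H_\Delta(\cdot,\mathbf x_1)$ on $\mathcal Y$. If the gradient does not exist, set $\gamma=\bar\gamma$.*

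### 2.3. Smoothing

Several proofs reduce to smooth objectives in the following way. Let $f$ be continuous on a compact convex set, and let $Z$ have a smooth density with compact support in the relative interior of that set. For $0<\sigma<1$, define
$$f^\sigma(z)=\mathbb E f\big((1-\sigma)z+\sigma Z\big).$$
This function is smooth up to the boundary and converges uniformly to $f$ as $\sigma\to0$. The operation preserves convexity, does not increase Lipschitz constants, and multiplies upper and lower curvature bounds by $(1-\sigma)^2$. On a cube, it also preserves dependence on a given set of variables, or on a single linear form. All our bounds are continuous in the curvature parameters, so we suppress the factor $(1-\sigma)^2$.

## 3. Stability and Regret of MAP States

### 3.1. Stability

We treat three smoothness conditions together. The first is the one under which (1) was proved.

**Assumption 2.** *On $\mathcal Y\times[\mathbf x_1,\mathbf x_2]$, the objective $H_2$ is $\alpha$-strongly convex in $\mathbf y$ with $\alpha>0$, and one of the following holds. Each case defines a constant $\Lambda$.*

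| Case | Condition | $\Lambda$ |
|---|---|---|
| (a) | $H_2$ is $\beta$-smooth in $(\mathbf y,\mathbf x)$ | $\sqrt{\beta/\alpha-1}$ |
| (b) | each $H_2(\mathbf y,\cdot)$ is $\beta$-smooth along $[\mathbf x_1,\mathbf x_2]$ | $\sqrt{\beta/\alpha}$ |
| (c) | (b) holds and $H_2-\frac\alpha2\lVert\mathbf y\rVert^2$ is jointly convex | $\frac12\sqrt{\beta/\alpha}$ |

In cases (b) and (c), potentials that do not involve the changed evidence may be nonsmooth. Case (c) applies when strong convexity comes from squared $L_2$ regularization.

The usual argument bounds the force exerted by the evidence by $\beta\delta$ and the restoring curvature by $\alpha$. Joint convexity prevents these two extremes from occurring in the same direction.

**Lemma 1.** *Let $H_2$ be twice continuously differentiable and satisfy Assumption 2. Let $\mathbf y,\mathbf y'\in\mathcal Y$ have distance $\rho>\Lambda\delta$, and put $u=(\mathbf y'-\mathbf y)/\rho$. Then*
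$$\big\langle\nabla_{\mathbf y}H_2(\mathbf y',\mathbf x_2)-\nabla_{\mathbf y}H_2(\mathbf y,\mathbf x_1),\,u\big\rangle\ge\alpha(\rho-\Lambda\delta).$$

*Proof.* For $\delta=0$ this is strong convexity. Otherwise, let
$$N=\begin{pmatrix}p&q\\q&r\end{pmatrix}\succeq0$$
be the Hessian of $H_2$ in the directions $u$ and $(\mathbf x_2-\mathbf x_1)/\delta$, at any point of the segment from $(\mathbf y,\mathbf x_1)$ to $(\mathbf y',\mathbf x_2)$. We have $p\ge\alpha$.

- In case (a), $N^2\preceq\beta N$, so $q^2\le\beta p-p^2\le(\beta/\alpha-1)p^2$.
- In case (b), $q^2\le pr\le(\beta/\alpha)p^2$.
- In case (c), $q^2\le(p-\alpha)\beta\le\beta p^2/(4\alpha)$.

Thus $|q|\le\Lambda p$ in every case. The inner product in the statement is the average of $p\rho+q\delta$ over the segment, and $p\rho+q\delta\ge p(\rho-\Lambda\delta)\ge\alpha(\rho-\Lambda\delta)$. □

**Theorem 1.** *Under Assumption 2,*
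$$\|\mathbf y_1^*-\mathbf y_2^*\|\le\Lambda\delta+\frac{\gamma}{\alpha}. \tag{2}$$
*In cases (a) and (b), equality is attained for every $\beta\ge\alpha>0$ and every $\delta,\gamma\ge0$.*

*Proof.* Let $\rho=\|\mathbf y_1^*-\mathbf y_2^*\|>0$. Restrict $\mathbf y$ to the segment from $\mathbf y_1^*$ to $\mathbf y_2^*$, parametrized by $s\in[0,\rho]$. Since $H_1(\cdot,\mathbf x_1)$ is minimal at $0$, the right derivative of $H_2(\cdot,\mathbf x_1)$ there is at least $-\gamma$. Hence $0$ minimizes $H_2(s,\mathbf x_1)+\gamma s$, while $\rho$ minimizes $H_2(s,\mathbf x_2)$. Both minimizers are unique.

Smooth $H_2$ on $[0,\rho]\times[\mathbf x_1,\mathbf x_2]$, and let $s_1,s_2$ be the corresponding minimizers. They converge to $0$ and $\rho$ as $\sigma\to0$. If $s_2-s_1>\Lambda\delta$, optimality gives
$$\partial_sH_2^\sigma(s_1,\mathbf x_1)\ge-\gamma,\qquad \partial_sH_2^\sigma(s_2,\mathbf x_2)\le0,$$
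and Lemma 1 yields $\alpha(s_2-s_1-\Lambda\delta)\le\gamma$. This last inequality is trivial if $s_2-s_1\le\Lambda\delta$. Taking the limit proves (2).

For equality, take $\mathcal Y=\mathbb R$, $H_2=\frac\alpha2(y-\Lambda x)^2$ and $H_1=H_2+\gamma y$, and move the evidence from $0$ to $\delta$. The joint smoothness constant is $\alpha(1+\Lambda^2)$, which equals $\beta$ in case (a). The constant in $x$ is $\alpha\Lambda^2$, which equals $\beta$ in case (b). The MAP states are $-\gamma/\alpha$ and $\Lambda\delta$. □

Convexity in the evidence is essential. For $\beta\ge2\alpha$, the function $\frac\alpha2y^2-\frac\beta2xy$ is $\beta$-smooth, and its minimizer has slope $\beta/(2\alpha)$.

In case (c), the Lipschitz bound is the only restriction on how MAP states depend on evidence.

**Theorem 2.** *Let $\mathcal Y$ be compact and $\alpha,\beta>0$. A map $m:\mathbb R^d\to\mathcal Y$ is the MAP map of an objective satisfying case (c) for all pairs of evidence vectors if and only if $m$ is $\frac12\sqrt{\beta/\alpha}$-Lipschitz.*

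*Proof.* Necessity is Theorem 1 with $H_1=H_2$. For sufficiency, define
$$Q(\mathbf y,v)=\sup_{\xi\in\mathbb R^d}\Big\{\frac\alpha2\|\mathbf y-m(\xi)\|^2-\frac\beta8\|\xi-2v\|^2\Big\},$$
$$H(\mathbf y,\mathbf x)=\min_v\Big\{Q(\mathbf y,v)+\frac\beta2\|v\|^2+\frac\beta2\|\mathbf x-v\|^2\Big\}.$$
The function $Q+\frac\beta2\|v\|^2-\frac\alpha2\|\mathbf y\|^2$ is finite and is a supremum of affine functions of $(\mathbf y,v)$. Its Moreau envelope in $v$ is $H-\frac\alpha2\|\mathbf y\|^2$, which is therefore jointly convex and $\beta$-smooth in $\mathbf x$.

Choosing $\xi=2v$ shows that $Q\ge0$, and the Lipschitz condition gives $Q(m(2v),v)=0$. Thus $H\ge\frac\beta4\|\mathbf x\|^2$, with equality at $\mathbf y=m(\mathbf x)$ and $v=\mathbf x/2$. □

### 3.2. Regret Bounds

Dickens et al. deduce a regret bound for unchanged evidence under an additional Lipschitz assumption. The following bound needs neither restriction, and its evidence term does not involve $\alpha$.

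**Theorem 3.** *If Assumptions 1 and 2(b) hold along the whole line through $\mathbf x_1$ and $\mathbf x_2$, then*
$$H_2(\mathbf y_1^*,\mathbf x_2)-H_2(\mathbf y_2^*,\mathbf x_2)\le\frac12\Big(\sqrt\beta\,\delta+\frac\gamma{\sqrt\alpha}\Big)^2.$$
*The case (b) example of Theorem 1 attains equality.*

*Proof.* Parametrize the line by signed distance $t$ from $\mathbf x_1$, and let $R(t)=H_2(\mathbf y_1^*,t)-\min_{\mathbf y}H_2(\mathbf y,t)\ge0$. Strong convexity and the derivative bound in the proof of Theorem 1 give
$$R(0)\le\max_s\big(\gamma s-\alpha s^2/2\big)=\gamma^2/(2\alpha).$$
The minimum value is convex in $t$, so there is a number $b$ with $R(t)\le R(0)+bt+\beta t^2/2$ for all $t$. Since $R\ge0$, we have $b^2\le2\beta R(0)$. Therefore $R(\delta)\le\big(\sqrt{R(0)}+\sqrt{\beta/2}\,\delta\big)^2$. □

## 4. Stability of Conditional Distributions

From now on all variables lie in $[0,1]$, as in probabilistic soft logic. We write $P_i$ for the law on $[0,1]^n$ with density proportional to $e^{-H_i(\cdot,\mathbf x_i)}$. An unobserved variable missing from one model is added to it as an independent coordinate that carries only the regularizer.

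**Definition 2 (Coupling Distance).** *$W_\infty(P_1,P_2)$ is the least $K$ for which there are jointly distributed $Y\sim P_1$ and $Y'\sim P_2$ with $\|Y-Y'\|\le K$ almost surely.*

A bound on $W_\infty$ controls the movement of the mean vector and of every quantile of every 1-Lipschitz statistic. The distance satisfies the triangle inequality, and upper bounds on it pass to weak limits.

We may therefore smooth the objectives and add a barrier,
$$U(\mathbf y)=\sum_iU_0(y_i),\qquad U_0(t)=\varepsilon\Big(\frac1t+\frac1{1-t}\Big),\qquad 0<\varepsilon\le\frac1{48},$$
provided our estimates are uniform as $\varepsilon,\sigma\to0$. Note that $|U_0'|\le U_0''/2$.

For a smooth function $H$ on the closed cube, let $\mu\propto e^{-H-U}$. The associated Langevin diffusion and its generator are
$$dY_s=-\nabla(H+U)(Y_s)\,ds+\sqrt2\,d\mathsf B_s,\qquad Lf=\operatorname{tr}\nabla^2f-\langle\nabla(H+U),\nabla f\rangle,$$
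where $\mathsf B$ is a Brownian motion. Since $LU$ is bounded above and $U$ diverges at the boundary, the process stays in the open cube. As a nonexploding gradient diffusion, it is reversible with respect to $\mu$ (see Bakry et al., 2014).

If $H$ is convex, then $H+U$ is strongly convex. Two solutions driven by the same noise then approach each other exponentially fast, so the law of $Y_s$ converges to $\mu$ from every starting point. The derivative of $Y_s$ with respect to $Y_0$ in a direction $u_0$ solves
$$\dot u_s=-\nabla^2(H+U)(Y_s)\,u_s, \tag{3}$$
and $\|u_s\|$ is nonincreasing.

### 4.1. Smooth Models

**Theorem 4.** *Under Assumption 2, $\;W_\infty(P_1,P_2)\le\Lambda\delta+\bar\gamma/\alpha$.*

*Proof.* Smooth $H_2$ and $H_\Delta(\cdot,\mathbf x_1)$, and take their difference at $\mathbf x_1$ as the old objective. Run the diffusions $Y$ and $Y'$ of the old and new objectives with the same noise. Start $Y$ in its stationary law and set $Y_0'=Y_0$.

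Let $\rho_s=\|Y_s'-Y_s\|$. Whenever $\rho_s>\Lambda\delta$, Lemma 1 and the convexity of $U$ give
$$\dot\rho_s\le-\alpha(\rho_s-\Lambda\delta)+\bar\gamma.$$
Hence $\rho_s\le\Lambda\delta+\bar\gamma/\alpha$ at all times. Any weak limit of $(Y_s,Y_s')$ as $s\to\infty$ is the required coupling. □

The bound is unchanged when both objectives are divided by a temperature. The constants that are optimal for the mode are thus valid at every temperature, with $\bar\gamma$ in place of $\gamma$.

### 4.2. Models without Smoothness or Regularization

We now drop Assumption 2. Its place is taken by one quantity that can be read from the ground model.

**Definition 3 (Local Weight).** *Let $|e|$ be the number of variables in $\psi_e$, let $S_e$ be the set of its unobserved variables, and let $w_e$ bound its Lipschitz constant in each single variable. The model has local weight at most $D$, where $D\ge1$, if*
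$$\sum_{e\ni j}|e|\,w_e\le D\quad\text{for every observed or unobserved variable }j.$$

Potentials with $S_e=\emptyset$ do not affect the conditional law, and we discard them. We allow both models to contain the regularizer $\frac\alpha2\|\mathbf y\|^2$, where now $\alpha\ge0$. It counts as $n$ unary potentials, so $\alpha\le D$. Define
$$\lambda=\max\Big\{\alpha,\ \frac{D^2e^{-2D}}{16}\Big\},\qquad\text{so that }0<\lambda\le D. \tag{4}$$

The first two lemmas reduce coupling bounds to estimates on the flow (3).

**Lemma 2.** *Let $H_t(\mathbf y)$ be smooth on $[0,1]^n\times[0,1]$, and let $\mu_t\propto e^{-H_t-U}$. Suppose that for every $t$ and every Lipschitz $\varphi$,*
$$|\operatorname{Cov}_{\mu_t}(\partial_tH_t,\varphi)|\le K\,\mathbb E_{\mu_t}\|\nabla\varphi\|.$$
*Then $W_\infty(\mu_0,\mu_1)\le K$.*

*Proof.* By the theorem of Strassen (1965), it suffices to show that $\mu_0(A)\le\mu_1\{\operatorname{dist}(\cdot,A)\le K\}$ for every closed set $A$. Let $g$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[r,\infty)$. The function $\varphi_t=g(\operatorname{dist}(\cdot,A)-Kt)$ satisfies $\partial_t\varphi_t\ge K\|\nabla\varphi_t\|$ almost everywhere. Consequently
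$$\frac d{dt}\mathbb E_{\mu_t}\varphi_t=\mathbb E_{\mu_t}\partial_t\varphi_t-\operatorname{Cov}_{\mu_t}(\partial_tH_t,\varphi_t)\ge0.$$
Thus $\mu_0(A)\le\mu_1\{\operatorname{dist}(\cdot,A)\le K+r\}$. Let $r\to0$. □

**Lemma 3.** *Let $H$ and $F$ be smooth on the closed cube, with $H$ convex. Suppose that for every starting point and every unit vector $u_0$,*
$$\mathbb E\int_0^\infty|\langle\nabla F(Y_s),u_s\rangle|\,ds\le K.$$
*Then $|\operatorname{Cov}_\mu(F,\varphi)|\le K\,\mathbb E_\mu\|\nabla\varphi\|$ for every Lipschitz $\varphi$.*

*Proof.* Let $\mathcal P_s$ be the semigroup of the diffusion and $f_T=\int_0^T\mathcal P_sF\,ds$. Differentiation under the expectation, justified by nonexpansiveness of the flow, gives $\|\nabla f_T\|\le K$. For smooth $\varphi$ with compact support in the open cube, integration by parts and reversibility give
$$\mathbb E_\mu\langle\nabla f_T,\nabla\varphi\rangle=-\mathbb E_\mu[f_T\,L\varphi]=\mathbb E_\mu[F(\varphi-\mathcal P_T\varphi)].$$
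The right side tends to $\operatorname{Cov}_\mu(F,\varphi)$ as $T\to\infty$, which proves the claim for such $\varphi$.

For general $\varphi$, cut off within distance $r$ of the boundary and mollify. The cutoff has gradient $O(1/r)$ on a set of $\mu$-measure $o(r)$, so its contribution vanishes as $r\to0$. □

In the next two lemmas the evidence is fixed, and $H=\sum_e\psi_e$ has smooth convex potentials and local weight at most $D$. In particular $|\partial_iH|\le D$. Write
$$\omega_e=|S_e|\,w_e,\qquad \tau_e=\operatorname{tr}\nabla_{\mathbf y}^2\psi_e\ge0.$$
The curvature $\tau_e$ can be arbitrarily large. The following lemma shows that the diffusion accumulates it at a bounded rate, which substitutes for smoothness.

**Lemma 4.** *For each $e$ there is a smooth function $\chi_e$ with*
$$0\le\chi_e\le2\omega_e,\qquad L\chi_e\ge\tau_e-8D\omega_e.$$
*Moreover, from every starting point,*
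$$\mathbb E\int_0^\infty e^{-\lambda s}\tau_e(Y_s)\,ds\le\frac{10D\omega_e}{\lambda}. \tag{5}$$

*Proof.* Take
$$\chi_e=\psi_e-\min_{\mathbf y}\psi_e+2w_e\sum_{j\in S_e}y_j(1-y_j).$$
Its values lie in $[0,\frac32\omega_e]$, its Laplacian is $\tau_e-4\omega_e$, and $|\partial_j\chi_e|\le3w_e$ for $j\in S_e$. The drift $-\nabla H$ therefore contributes at least $-3D\omega_e$ to $L\chi_e$.

It remains to treat the barrier. If $|y_j-\frac12|\ge\frac14$, then $(\frac12-y_j)\partial_j\chi_e\ge0$, so $-U_0'(y_j)\partial_j\chi_e\ge0$. Otherwise $|U_0'(y_j)|\le16\varepsilon\le\frac13$. The barrier thus contributes at least $-\omega_e$. Altogether,
$$L\chi_e\ge\tau_e-(5+3D)\omega_e\ge\tau_e-8D\omega_e.$$

Itô's formula now gives $\mathbb E\int_0^T\tau_e(Y_s)\,ds\le2\omega_e+8D\omega_eT$. Integrating against $\lambda e^{-\lambda T}dT$ and using $\lambda\le D$ yields (5). □

The substitute for strong convexity comes from the walls of the cube, which damp $u_i$ whenever $y_i$ approaches them. We capture this effect with a norm that depends on the position.

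**Lemma 5.** *For every starting point and every unit vector $u_0$, $\;\mathbb E\|u_s\|^2\le2e^{-2\lambda s}$.*

*Proof.* If $\lambda=\alpha$, the claim follows directly from (3). Otherwise put
$$\eta=\frac{e^{-D}}8,\qquad c(t)=\frac{\cosh(2D(t-\frac12))}{\cosh D},\qquad r_i=c(y_i)+\eta\sum_{e\ni i}\chi_e.$$
On $[0,1]$ we have $e^{-D}\le c\le1$, $|c'|\le2Dc$ and $c''=4D^2c$. Using $|U_0'|\le U_0''/2$, we obtain
$$L[c(y_i)]\ge2D^2e^{-D}-D\,U_0''(y_i).$$
Lemma 4 and the bound $\sum_{e\ni i}\omega_e\le D$ then give $0\le r_i\le1+2\eta D\le\sqrt2$ and
$$Lr_i\ge D^2e^{-D}-D\,U_0''(y_i)+\eta\sum_{e\ni i}\tau_e. \tag{6}$$

Write $u_i$ for the coordinates of $u_s$, and consider $V_s=\sum_i(1-\eta r_i(Y_s))\,u_i^2$. It satisfies $\frac12\|u_s\|^2\le V_s\le\|u_s\|^2$. Let $z_i=r_iu_i$. Since $u_s$ has finite variation, the Itô drift of $V_s$ is
$$-\eta\sum_iu_i^2\,Lr_i\;-\;2\sum_i(1-\eta r_i)\,U_0''(y_i)\,u_i^2\;-\;2\sum_e\langle u-\eta z,\nabla^2\psi_e\,u\rangle. \tag{7}$$
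Each $\nabla^2\psi_e$ is positive semidefinite, is supported on $S_e$, and has trace $\tau_e$. Completing the square gives
$$-2\langle u-\eta z,\nabla^2\psi_e\,u\rangle\le\frac{\eta^2}2\langle z,\nabla^2\psi_e\,z\rangle\le\eta^2\tau_e\sum_{i\in S_e}u_i^2.$$

Insert this and (6) into (7). The terms containing $\tau_e$ cancel. The coefficient of $U_0''(y_i)u_i^2$ is $\eta D-2(1-\eta r_i)$, which is negative. The drift is therefore at most
$$-\eta D^2e^{-D}\|u_s\|^2\le-2\lambda V_s.$$
Hence $e^{2\lambda s}V_s$ is a nonnegative local supermartingale, and $\mathbb EV_s\le e^{-2\lambda s}$. □

Lemmas 3 and 5 together give, for smooth $F$ and Lipschitz $\varphi$,
$$|\operatorname{Cov}_\mu(F,\varphi)|\le\frac{\sqrt2}{\lambda}\,\sup\|\nabla F\|\;\mathbb E_\mu\|\nabla\varphi\|. \tag{8}$$
We can now prove a bound of the form (1) with neither smoothness nor strong convexity.

**Theorem 5.** *Let two TGMs on the unit cube have local weight at most $D$, and let $\lambda$ be given by (4), possibly with $\alpha=0$. Then*
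$$W_\infty(P_1,P_2)\le3\frac{D^2}{\lambda}\,\delta+\frac2\lambda\,\bar\gamma.$$

*Proof.* We change the structure first and the evidence second, smoothing separately in each step.

*Structure.* With evidence $\mathbf x_1$, interpolate along $(1-t)H_1+tH_2$. Each interpolant has local weight at most $D$ and contains the regularizer. Its derivative in $t$ is $H_\Delta$. By (8) and Lemma 2, this step costs at most $\sqrt2\,\bar\gamma/\lambda$.

*Evidence.* Let $h=\mathbf x_2-\mathbf x_1$ and interpolate along $H=H_2(\cdot,\mathbf x_1+th)$. Fix $t$. The derivative in $t$ is $F=\sum_eF_e$, where $F_e$ depends only on the coordinates in $S_e$ and
$$|F_e|\le m_e:=w_e\sum_{j\in e\text{ observed}}|h_j|.$$
Define $C_{ij}=\sum_{e\ni i,j}w_e$ for all pairs of variables. This matrix is symmetric and nonnegative with row sums at most $D$, so its operator norm is at most $D$. For unobserved $i$, put
$$M_i=\sum_{e\ni i}m_e=\sum_{j\text{ observed}}C_{ij}|h_j|.$$
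Then $\|M\|\le D\delta$.

We have no bound on $\nabla F$, so we average each term before applying (8). Let $\mathbb E_e$ and $\operatorname{Cov}_e$ denote conditioning on the coordinates outside $S_e$, and set $\bar F=\sum_e\mathbb E_eF_e$. Then
$$\operatorname{Cov}_\mu(F,\varphi)=\sum_e\mathbb E_\mu\operatorname{Cov}_e(F_e,\varphi)+\operatorname{Cov}_\mu(\bar F,\varphi). \tag{9}$$

For the first term we use the isoperimetric inequality of Dyer and Frieze (1991). It states that if $\nu$ has a log-concave density on a convex body of diameter one in some norm, and $A,A'$ are at distance $r$ in that norm, then the complement of $A\cup A'$ has measure at least $2r\min\{\nu(A),\nu(A')\}$. For the $\ell_\infty$ norm on a cube, the coarea formula turns this into
$$\mathbb E_\nu|\varphi-\mathbb E_\nu\varphi|\le2\,\mathbb E_\nu|\varphi-\operatorname{median}\varphi|\le\mathbb E_\nu\|\nabla\varphi\|_1.$$
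The conditional laws of $\mu$ are log-concave, so $|\operatorname{Cov}_e(F_e,\varphi)|\le m_e\,\mathbb E_e\sum_{i\in S_e}|\partial_i\varphi|$. The first term of (9) is therefore bounded in absolute value by
$$\mathbb E_\mu\sum_iM_i|\partial_i\varphi|\le D\delta\;\mathbb E_\mu\|\nabla\varphi\|.$$

For the second term, $\partial_j\mathbb E_eF_e$ vanishes when $j\in S_e$ and equals $-\operatorname{Cov}_e(F_e,\partial_jH)$ otherwise. Only potentials that contain $j$ and meet $S_e$ contribute to this covariance. Hence
$$|\partial_j\mathbb E_eF_e|\le m_e\sum_{i\in S_e}C_{ij}.$$
Summing over $e$ gives $|\partial_j\bar F|\le\sum_iM_iC_{ij}$, and so $\|\nabla\bar F\|\le D^2\delta$.

By (8), (9) and Lemma 2, the evidence step costs at most $(D+\sqrt2D^2/\lambda)\delta\le3D^2\delta/\lambda$. □

## 5. Probabilistic Soft Logic

Probabilistic soft logic (PSL) uses potentials $\theta_e\max\{\ell_e(\mathbf y,\mathbf x),0\}^{p_e}$, where $\theta_e\ge0$, $\ell_e$ is affine, and $p_e\in\{1,2\}$ (Bach et al., 2017). Dickens et al. apply (1) to regularized models in which every hinge is squared. Theorem 5 covers both exponents, with or without a regularizer. The form of the potentials also lets us recover the square-root rate of Theorem 1.

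**Theorem 6.** *In the setting of Theorem 5, suppose each potential of the new model has the form $f_e(\langle a_e,\mathbf y\rangle+\langle b_e,\mathbf x\rangle)$ with $f_e$ convex. Let $B$ be the operator norm of $\sum_e\omega_e\,b_eb_e^{\mathsf T}/\|a_e\|^2$. Then*
$$W_\infty(P_1,P_2)\le4\sqrt{\frac{DB}{\lambda}}\;\delta+\frac2\lambda\,\bar\gamma. \tag{10}$$
*If all entries of the $a_e$ and $b_e$ lie in $\{0,\pm1\}$, as for logical rules on distinct atoms, then $B\le D$.*

*Proof.* Only the evidence step changes. Put $h_e=\langle b_e,\mathbf x_2-\mathbf x_1\rangle$. After smoothing, $\nabla F=\sum_ef_e''h_ea_e$ and $\tau_e=f_e''\|a_e\|^2$. By Cauchy–Schwarz,
$$|\langle\nabla F,u\rangle|^2\le G\cdot\langle u,\nabla^2H\,u\rangle,\qquad G=\sum_e\frac{h_e^2}{\|a_e\|^2}\,\tau_e.$$
Inequality (5) gives
$$\mathbb E\int_0^\infty e^{-\lambda s}G(Y_s)\,ds\le\frac{10DB\delta^2}{\lambda}.$$
By (3), $\langle u_s,\nabla^2H\,u_s\rangle\le-\frac12\frac d{ds}\|u_s\|^2$. For unit $u_0$, integration by parts and Lemma 5 give
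$$\mathbb E\int_0^\infty e^{\lambda s}\langle u_s,\nabla^2H\,u_s\rangle\,ds\le\frac12+\frac\lambda2\int_0^\infty e^{\lambda s}\,\mathbb E\|u_s\|^2\,ds\le\frac32.$$
A second use of Cauchy–Schwarz shows that Lemma 3 applies with $K=\sqrt{15DB/\lambda}\,\delta$. Lemma 2 and the structure step of Theorem 5 then prove (10).

For coefficients in $\{0,\pm1\}$ we have $\omega_e/\|a_e\|^2=w_e$, and $\sum_ew_eb_eb_e^{\mathsf T}$ has absolute row sums at most $D$. □

For MAP states, adding or deleting a hinge can be simulated by sliding its offset. This brings structural updates down to the rate $\alpha^{-1/2}$ as well.

**Corollary 1.** *Let two PSL models share the regularizer $\frac\alpha2\|\mathbf y\|^2$ with $\alpha>0$. Define*
$$h_e=\begin{cases}\ell_e(\mathbf y,\mathbf x_2)-\ell_e(\mathbf y,\mathbf x_1)&\text{if $e$ is retained,}\\ \max\{\ell_e(\mathbf y_1^*,\mathbf x_2),0\}&\text{if $e$ is added,}\\ \max_{\mathbf y\in[0,1]^n}\max\{\ell_e(\mathbf y,\mathbf x_1),0\}&\text{if $e$ is deleted.}\end{cases}$$
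*If every potential with $h_e\ne0$ is squared, then*
$$\|\mathbf y_1^*-\mathbf y_2^*\|^2\le\frac1{2\alpha}\sum_e\theta_eh_e^2.$$

*Proof.* Build one model with scalar evidence $t\in[0,1]$. Give retained hinges the argument $\ell_e(\mathbf y,\mathbf x_1)+th_e$, added hinges the argument $\ell_e(\mathbf y,\mathbf x_2)-(1-t)h_e$, and deleted hinges the argument $\ell_e(\mathbf y,\mathbf x_1)-th_e$.

At $t=0$ the added hinges are nonnegative and vanish at $\mathbf y_1^*$, so $\mathbf y_1^*$ is the MAP state. At $t=1$ the deleted hinges vanish on the cube, so $\mathbf y_2^*$ is the MAP state. Apply case (c) of Theorem 1 with $\beta=2\sum_e\theta_eh_e^2$, $\delta=1$ and $\gamma=0$. □

## 6. Lower Bounds

We examine three questions about Theorems 5 and 6: Q1) Could they hold for MAP states? Q2) Is the rate $\sqrt{DB/\alpha}$ optimal for regularized models? Q3) Must the constants be exponential in $D$ when $\alpha=0$?

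The examples use absolute values and squares of affine functions. Each is a sum of two PSL hinges, and splitting it changes $D$ and $B$ by at most a factor of two. We use the fact that $W_\infty$ is at least the distance between means.

**Proposition 1.**

1. *The MAP state has no Lipschitz bound in the evidence that depends only on $D$, $B$ and $\alpha$.*
2. *For all large $\alpha$ and all $w\ge\alpha$, there is a model with $D=6w$ and $B=w$, and an evidence update, for which the first term of (10) is attained up to a universal factor.*
3. *For $\alpha=0$, any function of $D$ that can replace $\lambda$ in either term of (10) is at most $e^{-\Omega(D)}$.*

*Proof.* (1) For $0<t\le1$, consider
$$H=\tfrac12\|\mathbf y\|^2+2|y_1-x|+|y_1-ty_2|.$$
Here $\alpha=1$, $D=7$ and $B=2$. For $0\le x\le t^2$ the MAP state is $(x,x/t)$. Indeed, stationarity holds with subgradients $-(x+x/t^2)/2$ and $x/t^2$ for the two absolute values. The slope $1/t$ is unbounded as $t\to0$.

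(2) Consider
$$H=\frac\alpha2\|\mathbf y\|^2+\frac\alpha2\sum_{i=1}^2(1-y_i)+w|y_1-x|+\Big|w\big(y_1-\tfrac12\big)-\sqrt\alpha\big(y_2-\tfrac12\big)\Big|.$$
Substitute $s=w(y_1-\frac12)$, $t=\sqrt\alpha(y_2-\frac12)$ and $\xi=w(x-\frac12)$. As $\alpha\to\infty$ with $w\ge\alpha$, dominated convergence shows that the law and mean of $(s,t)$ converge to those of the density proportional to $\exp(-t^2/2-|s-\xi|-|s-t|)$. Integrating out $s$ leaves
$$e^{-t^2/2}\,(1+|t-\xi|)\,e^{-|t-\xi|}.$$
Since $(1+r)e^{-r}$ is strictly decreasing for $r>0$, the limiting mean of $t$ is zero at $\xi=0$ and is a positive constant at $\xi=1$. An update of size $\delta=1/w$ therefore moves the mean of $y_2$ by $\Omega(1/\sqrt\alpha)=\Omega(\sqrt{DB/\alpha}\,\delta)$.

(3) For large $J$, let $n=\lfloor e^{J/16}/2\rfloor$ and consider
$$H=\frac Jn\sum_{i<j}(y_i-y_j)^2+\frac1n\sum_i(y_i-x_i)^2$$
at $\mathbf x=0$. Its local weight is at most $4J$, and $B=2/n$. Take $D=5J$, and let $\bar y$ be the average coordinate. The first sum equals $J\sum_i(y_i-\bar y)^2$.

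Under the first sum alone, the density of $\bar y$ at $m$ is proportional to $\Pr(m\mathbf 1+g\in[0,1]^n)$. Here $g$ is a centered Gaussian on $\mathbf 1^\perp$ with coordinate variances at most $1/(2J)$. For $m\in[\frac14,\frac34]$ this probability is at least $1-ne^{-J/16}\ge\frac12$, so the normalized density is everywhere at most $4$. The second sum lies in $[0,1]$, so under $H$ the density is at most $4e$. Hence $\operatorname{Var}(\bar y)\ge c_0$ for a universal $c_0>0$.

Now add the potentials $ty_i$ for small $t>0$. This update has $\bar\gamma=t\sqrt n$. To first order in $t$ it moves the mean vector by at least $tn^{3/2}\operatorname{Var}(\bar y)\ge c_0n\bar\gamma$.

Alternatively, move the evidence to $t\mathbf 1$. This adds $-2t\bar y$ and a constant to the objective. To first order it moves the mean vector by at least $2c_0\delta=c_0\sqrt{2nB}\,\delta$.

The two updates force a replacement for $\lambda$ to be $O(1/n)$ and $O(D/n)$, respectively. Both are $e^{-\Omega(D)}$. □

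## 7. Related Work

Pujara et al. (2015) studied online collective inference with a fixed structure, and London et al. (2014) used stability under evidence changes to prove generalization bounds. The delta model and the bound (1) are due to Dickens et al. (2021). Dickens et al. (2024, Theorem 5.2) later showed that the minimizer of a regularized NeuPSL program is Lipschitz in the rule weights, with a constant inversely proportional to the regularization.

In parametric optimization, the standard Lipschitz constant for a minimizer is $\beta/\alpha$ (Mairal, 2013, Lemma B.6). Subotić et al. (2020) give extensions to constrained problems. Square-root rates are classical in quadratic settings. For a positive definite block matrix, $\|A_{21}A_{11}^{-1}\|$ is at most the square root of the condition number (Demmel et al., 1995). Tikhonov regularization amplifies data errors at the rate $\alpha^{-1/2}$, also under convex constraints (Engl et al., 1996), and Corollary 1 is an estimate of that type. Theorem 1 shows that joint convexity suffices for this rate and identifies the exact constant.

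For distributions, the term $\bar\gamma/\alpha$ in Theorem 4 and its proof by synchronous coupling are due to Khudiakova et al. (2024). Applied to evidence updates, their bound gives $(\beta/\alpha)\delta$ and requires both smoothness and strong convexity. The idea that the cube can replace strong convexity comes from Klartag (2014). He proved dimension-free log-Sobolev and quadratic transport inequalities on the cube with exponentially large constants, and our third example adapts his Gaussian construction. Those inequalities control mean-square displacement, whereas Theorems 5 and 6 control displacement almost surely.

The representation behind Lemma 3 is that of Helffer and Sjöstrand (1994). Covariance inequalities of $L^1$–$L^\infty$ type appear in Carlen et al. (2013), and position-dependent weights on gradients appear in Arnaudon et al. (2018). The new ingredient in Section 4.2 is the use of local correctors to cancel unbounded curvature in such a weighted norm. To our knowledge, it gives the first dimension-free $W_\infty$ bound for these models without smoothness or strong convexity.

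## 8. Conclusions and Future Work

Under the hypotheses of Dickens et al., the worst-case movement of a MAP state is exactly $\sqrt{\beta/\alpha-1}\,\delta+\gamma/\alpha$. On the unit cube the same constants govern coupled samples. Samples also remain Lipschitz stable, independently of model size, when smoothness and regularization are both removed, although MAP states do not.

Three questions remain open. Our upper and lower bounds for unregularized models are both exponential in $D$, but their exponents differ by a constant factor. We do not know whether the square-root rate of Theorem 6 extends to all jointly convex potentials. Finally, Theorems 5 and 6 establish that good couplings exist, and computing them efficiently would give a warm-start method for online marginal inference.
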